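# Limits of Compositionality in Modal Input/Output Conformance Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional testing infers the correctness of a system from tests of its components. We determine when this inference can be automated for **modal-irioco**, the conformance relation of Luthmann, Mennicke and Lochau that separates mandatory from optional outputs. We consider finite specifications whose inputs are always enabled, mandatory and never refused. They communicate over visible and hidden undirected channels that link every component, directly or indirectly, to the tester.

First, the compositionality theorem stated for hiding is false, and no decidable side condition repairs it exactly. Its conclusion is undecidable for two deterministic specifications, one of which is fixed and has three states. Second, we classify all architectures by two forbidden patterns. The strongest specification of the composed system is either computable, or always exists but is not computable, or need not exist. Compositionality is decidable exactly in the first case.

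The negative results hold whether or not implementations may diverge. The positive results either admit divergent implementations or assume that each specification always demands some output or quiescence.

## 1 Introduction

In input/output conformance testing, a black-box implementation is compared with a specification by observing outputs and quiescence [3]. For the classical relation **ioco** and input-enabled specifications, conformance survives parallel composition and hiding [4]. Conforming components can therefore be assembled without further tests.

Luthmann, Mennicke and Lochau [1, 2] extended **ioco** to Modal Interface Automata with Input Refusals (IR-MIA). Their relation **modal-irioco** can *demand* particular outputs. Theorem 6 of [1] states that it, too, is preserved by composition with hiding, for input-enabled specifications that refuse no shared action.

However, a mandatory output may depend on an optional hidden message, which a conforming component need not send. This refutes the theorem and suggests three repairs.

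- One may strengthen the *conformance relation*.
- One may add a *side condition* that identifies the specifications for which the conclusion holds.
- One may change the *operator*, so that it returns the strongest specification met by every assembly of conforming components. We call this an *exact composition*.

We determine how far each repair can go. The first forces implementations to keep every action sequence of their specification, so it abolishes optional behavior. The other two depend on the architecture, that is, on who shares which channels and which channels are hidden.

An *outer fork* is a hidden channel of which some, but not all, members belong to a given visible channel. An *inner fork* is a pair of hidden channels whose member sets overlap without being nested. For the specifications described in the abstract, with divergent implementations admitted, we prove a trichotomy.

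- Without forks, an exact composition is computable and compositionality is decidable.
- With inner forks only, an exact composition always exists, but no algorithm finds it, and compositionality is undecidable.
- With an outer fork, an exact composition need not exist, and compositionality is undecidable. The binary hiding operator of [1] belongs to this case.

Sect. 2 recalls **modal-irioco**, and Sect. 3 states the classification. Sect. 4 describes conforming implementations by languages. The negative and positive results follow in Sects. 5 and 6. Sect. 7 gives a small case study, Sect. 8 discusses related work, and Sect. 9 concludes. The proofs are collected in Appendix B.

## 2 Preliminaries

An IR-MIA [1, Def. 2] is a finite automaton with disjoint inputs $I$ and outputs $O$, a silent action $\tau$, an initial state and a failure state. It has may-transitions ($\Diamond$), some of which are must-transitions ($\Box$). The latter are *mandatory* and the others *optional*. An input leading to the failure state is *refused*. An IR-MIA is *convergent* if it has no reachable $\tau$-cycle.

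A non-failure state is *may-quiescent* if it has no must-transition labeled in $O\cup\{\tau\}$. It is *must-quiescent* if it has no such may-transition. May-quiescent states carry a self-loop $\delta$. The failure state and the targets of optional inputs carry a self-loop $\varphi$.

The set $P\ \mathbf{after}\ \sigma$ consists of the states reached on $\sigma$ by may-transitions and these loops, ignoring $\tau$. The set $\mathit{Straces}(P)$ contains those $\sigma$ for which it is nonempty. For a set $Q$ of states:

- $\mathit{Out}_\Diamond(Q)$ contains the outputs and the symbols $\delta,\varphi$ enabled in some state of $Q$.
- $\mathit{Out}_\Box(Q)$ contains the outputs that are mandatory in some state of $Q$. It also contains $\delta$ if some state of $Q$ is must-quiescent, and $\varphi$ if $Q$ contains the failure state.

**Definition 1 (modal-irioco [1, Def. 6]).** Let $i,s$ have the same inputs and outputs, with $i$ input-enabled. Then $i\ \mathbf{mioco}\ s$ iff

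- (M1) $\mathit{Out}_\Diamond(i\ \mathbf{after}\ \sigma)\subseteq \mathit{Out}_\Diamond(s\ \mathbf{after}\ \sigma)$ for all $\sigma\in \mathit{Straces}(s)$, and
- (M2) $\mathit{Out}_\Box(s\ \mathbf{after}\ \sigma)\subseteq \mathit{Out}_\Box(i\ \mathbf{after}\ \sigma)$ for all $\sigma\in \mathit{Straces}(i)$.

The relation is decidable by the subset construction.

An IR-MIA is *strongly must-input-enabled* if each non-failure state has a must-transition for each input. We call it *receptive* if, moreover, no input transition is optional or refused. A receptive IR-MIA never shows $\varphi$, and we ignore its failure state.

## 3 Architectures and Compositionality

**Definition 2 (Architecture).** An *architecture* consists of a finite set $K$ of components and finitely many channels. Each channel $c$ has a nonempty set $K_c\subseteq K$ of members and is *visible* or *hidden*. A *cluster* is a class of the equivalence on $K$ generated by sharing a hidden channel. We require every cluster to contain a member of some visible channel.

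**Definition 3 (System).** A *system* $s=(s_k)_{k\in K}$ over an architecture assigns disjoint finite, possibly empty, sets of actions to the channels. It assigns to each component $k$ a receptive IR-MIA $s_k$ over the actions of its channels. Each action is an output of at most one component, and each hidden action of exactly one.

The *composition* $[s]$ is the product automaton. An action moves all members of its channel, and $\tau$ moves one component. A transition is mandatory iff all participating transitions are. Hidden actions are then renamed to $\tau$. Visible actions that are nobody's output are the inputs of $[s]$.

Thus any member of a channel may send on it. For two components with a shared hidden channel and private visible channels, $[s]$ is the composition with hiding $s_1\mid s_2$ of [1, Def. 12]. Nothing is pruned, since receptive components produce no illegal states.

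Our first result rules out repairs that strengthen the relation while still allowing action sequences to be dropped.

**Theorem 1.** *Let $i,s$ be receptive with the same inputs and outputs, and let some $\delta$-free trace of $s$ be missing from $i$. Then $(i\mid c)\ \mathbf{mioco}\ (s\mid c)$ fails for some deterministic receptive $c$. In particular, Theorem 6 of [1] is false.*

**Definition 4 (Exact Composition).** An *implementation* of a system $s$ is a tuple $i$ of strongly must-input-enabled IR-MIA with $i_k\ \mathbf{mioco}\ s_k$ for all $k$.

- An IR-MIA $t$ is *sound* for $s$ if $[i]\ \mathbf{mioco}\ t$ for every implementation $i$.
- The system $s$ is *compositional* if $[s]$ is sound for it.
- An *exact composition* of $s$ is a receptive $s^*$ such that, for every IR-MIA $t$, $t$ is sound iff $s^*\ \mathbf{mioco}\ t$.

An exact composition is itself sound, because $\mathbf{mioco}$ is reflexive.

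**Definition 5 (Forks).** Let $c$ be a hidden channel and $d$ a channel with $K_c\cap K_d\neq\emptyset$ and $K_c\not\subseteq K_d$. The pair $(c,d)$ is an *outer fork* if $d$ is visible. It is an *inner fork* if $d$ is hidden and $K_d\not\subseteq K_c$.

**Theorem 2 (Trichotomy).** *Fix an architecture.*

1. *If it has no fork, every system has an exact composition, which can be computed. Soundness and compositionality are decidable.*
2. *If it has an inner fork but no outer fork, every system has an exact composition, but no algorithm computes one. Compositionality is $\Pi^0_1$-complete. For systems with convergent $[s]$, the conclusions of part 1 hold.*
3. *If it has an outer fork, some system has no exact composition, and compositionality is $\Pi^0_1$-complete. Both hold already for systems with convergent $[s]$.*

Definition 4 admits implementations with $\tau$-cycles, as do Definition 2 and Theorem 6 of [1]. Classical **ioco** excludes them. The negative parts of Theorem 2 do not depend on this choice, since their component specifications and counterexample components are deterministic and $\tau$-free.

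The positive parts also hold with convergent $i_k$ only, provided that every $s_k$ is *decisive* (Corollary 1). This means that $\mathit{Out}_\Box(s_k\ \mathbf{after}\ \sigma)\ne\emptyset$ for all $\sigma\in\mathit{Straces}(s_k)$.

## 4 Least Implementations

Let $\Sigma=I\cup O\cup\{\delta\}$. For each $\omega\in O\cup\{\delta\}$ we introduce a *mark* $\omega^\Box$, which may occur only at the end of a word. For receptive $P$, put
$$L(P)=\mathit{Straces}(P)\cup\{\sigma\omega^\Box \mid \omega\in \mathit{Out}_\Box(P\ \mathbf{after}\ \sigma)\}.$$
A *variant* of a word is obtained by replacing each occurrence of $\delta$ by zero or more copies of $\delta$. Marks are left unchanged.

**Definition 6 (Valid Language).** A language $L$ is *valid* if

- (V1) it is nonempty and prefix-closed, and $\sigma a\in L$ for all $\sigma\in L\cap\Sigma^*$ and $a\in I$,
- (V2) it is closed under variants, and
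- (V3) $\sigma o^\Box\in L$ implies $\sigma o\in L$ for $o\in O$, and $\sigma\delta^\Box\in L$ implies $\sigma\delta\delta^\Box\in L$.

**Lemma 1.** *The languages $L(P)$ of receptive IR-MIA are, effectively, the regular valid languages. If every unmarked word of $L$ extends by a mark within $L$, then $P$ can be chosen convergent.*

For a word $w$ over all actions of a system and $\delta$, let $\pi(w)$ erase the hidden actions. Let $w|k$ keep the actions of $k$, the letter $\delta$, the mark $\delta^\Box$ and the marks of outputs of $k$.

**Lemma 2.**

1. *Let $s$ be receptive and $i$ strongly must-input-enabled. If $i\ \mathbf{mioco}\ s$, the reachable part of $i$ is receptive.*
2. *For receptive $i,s$, we have $i\ \mathbf{mioco}\ s$ iff $\mathit{Straces}(i)\subseteq\mathit{Straces}(s)$ and every $\sigma\omega^\Box\in L(s)$ with $\sigma\in L(i)$ lies in $L(i)$.*
3. *For receptive $i_k$, a visible word $\rho$ lies in $L([i])$ iff $\rho=\pi(w)$ for some $w$ with $w|k\in L(i_k)$ for all $k$.*

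From now on, implementations are therefore receptive.

Once an implementation has a trace $u$, conformance obliges it to have further traces. To describe them, write $u^{-1}X=\{\rho\mid u\rho\in X\}$. The *residuals* of a receptive $s$ are the finitely many sets $\sigma^{-1}L(s)$ with $\sigma\in\mathit{Straces}(s)$.

**Definition 7 (Forced Words).** At a residual $X$, every input is *forced*, and both $\omega$ and $\omega^\Box$ are forced if $\omega^\Box\in X$. A word is forced from $X$ if each of its symbols is forced at the residual reached before it. For $u\in\mathit{Straces}(s)$, put
$$M_s(u)=\{vz\mid v\text{ is a variant of a prefix of }u,\ z\text{ is forced from }v^{-1}L(s)\}.$$

**Lemma 3.** *Some receptive $i$ with $i\ \mathbf{mioco}\ s$ has $L(i)=M_s(u)$, and it can be chosen convergent if $s$ is decisive. Every receptive $i$ with $i\ \mathbf{mioco}\ s$ and $u\in L(i)$ satisfies $M_s(u)\subseteq L(i)$.*

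**Corollary 1.** *If all $s_k$ are decisive, requiring all $i_k$ to be convergent does not change which IR-MIA are sound.*

## 5 Undecidability

We reduce from Post's correspondence problem [14]. An instance consists of non-erasing morphisms $g,h:Z^*\to\{0,1\}^*$. A *solution* is a word $x\in Z^+$ with $g(x)=h(x)$. Existence of a solution is $\Sigma^0_1$-complete. Let $\ell$ bound the lengths of the images of letters.

**Definition 8 (Listings).** A *listing* of $(x,y)$ is a word $x_1y_1\cdots x_ny_n$ with $n\geq1$, $x_j\in Z$ and $y_j\in\{0,1\}^{\le\ell}$, where $x=x_1\cdots x_n$ and $y=y_1\cdots y_n$. It *refutes* a morphism $f$ if

- $y_j\ne f(x_j)$ for some $j$, and
- the differences $|y_j|-|f(x_j)|$ are all nonnegative or all nonpositive.

A listing is *good* if it refutes $g$ or $h$.

**Lemma 4.** *Let $x\in Z^+$ and $|y|\le\ell|x|$. Then $(x,y)$ has no good listing iff $y=g(x)=h(x)$.*

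Goodness can be checked with finite memory. Let $D$ be a partial deterministic automaton that reads exactly the prefixes of the words $\lambda\#\natural$, where $\lambda$ is a listing and $\#,\natural$ are end markers. After $\natural$, and only then, it is in state *yes* if $\lambda$ is good and in state *no* otherwise. Every other state has an outgoing transition.

**Definition 9 (The System $s^{g,h}$).** Choose an outer fork $(c,d)$ if there is one, and an inner fork otherwise. Pick $m\in K_c\cap K_d$ and $p\in K_c\setminus K_d$.

- In the outer case, put $v=d$.
- In the inner case, pick $q\in K_d\setminus K_c$ and a visible channel $v$ with $m\in K_v$. Such a channel exists because, without outer forks, a visible channel that meets a cluster contains it.

Channel $c$ carries $0,1,\natural,\mathit{go}_p$. Channel $d$ carries $Z\cup\{\#\}$ and, in the inner case, $\mathit{go}_q$. Channel $v$ carries $\mathit{ask},\mathit{ok},\mathit{beep}$. There are no other actions. The action $\mathit{ask}$ comes from the environment, $\mathit{go}_p$ and $\mathit{go}_q$ are outputs of $p$ and $q$, and all others are outputs of $m$.

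The specification of $p$ is
$$p_0\xrightarrow{?\natural}p_1\xrightarrow{!\mathit{go}_p\ \text{(optional)}}p_2 .$$
That of $q$ is the same with $\#$ and $\mathit{go}_q$. The specification of $m$ consists of $D$, with all transitions mandatory, and three further states *wait*, *answer* and *end*:

- Each $\mathit{go}$-input leads from every state of $D$ to *wait*.
- The input $\mathit{ask}$ leads from *yes* and *wait* to *answer*, and from all other states to *end*.
- A mandatory output $\mathit{ok}$ leads from *answer* to *end*.
- An optional output $\mathit{beep}$ leads from *wait* and *end* to *end*.

All remaining components are *passive*: they have one state and no outputs. Inputs not mentioned are self-loops.

Every implementation of $m$ must be able to produce every listing. Component $p$ sees only $y$, and the tester (or $q$) sees only $x$. Neither sees how the two words are interleaved.

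An implementation of $p$ can single out one word $y$ by falling silent after $y\natural$ and insisting on $\mathit{go}_p$ after any other word. If the tester then observes quiescence and asks, the answer $\mathit{ok}$ is guaranteed only if *some* listing of $(x,y)$ is good.

**Theorem 3.** *The system $s^{g,h}$ is compositional iff $(g,h)$ has no solution. In the outer case, $[s^{g,h}]$ is convergent.*

For $K=\{m,p\}$, these specifications satisfy all hypotheses of [1, Theorem 6]. Hence the conclusion of that theorem is undecidable even when one specification is the fixed three-state automaton above.

**Theorem 4.** *Let $Z=\{\alpha,\beta\}$, $g(\alpha)=h(\beta)=00$ and $g(\beta)=h(\alpha)=0$. In the outer case, $s^{g,h}$ has no exact composition.*

## 6 Exact Composition

**Definition 10 (Guarantees).** The language $G(s)$ consists of $\mathit{Straces}([s])$ and of those words $\sigma\omega^\Box$, with $\sigma\in\mathit{Straces}([s])$, for which every implementation $i$ satisfies
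$$\sigma\in L([i])\ \Longrightarrow\ \sigma\omega^\Box\in L([i]).$$

**Lemma 5.** *If $G(s)$ is regular, then $s$ has an exact composition. It is computable from an automaton for $G(s)$.*

By Lemma 3, it suffices to consider implementations that follow one run for a while and then perform only forced steps. Without outer forks, all members of a cluster synchronize on each of its visible actions. The hidden activity between two such actions then has one of finitely many effects, which we call *profiles*. This gives regularity.

To construct the automaton, we must also know which profiles occur. Without inner forks, they can be computed by induction on the nesting of the hidden channels.

**Theorem 5.** *If there is no outer fork, then $G(s)$ is regular. An automaton for it is computable if, in addition, there is no inner fork or $[s]$ is convergent.*

## 7 Case Study

Consider a ticket machine with a card reader and a controller. The reader may send a hidden message *paid*. On receiving it, the controller must output *ticket* and then *receipt*.

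The composition demands *ticket* after the empty trace. This is unsound, since a conforming reader may remain silent. In contrast, *receipt* is guaranteed after *ticket*, although it also lies behind the optional message. Discarding all obligations behind optional hidden steps therefore loses information.

Now add a printer and compare three wirings, with arbitrary receptive specifications.

- If all three devices share one visible bus and one hidden bus, there is no fork. The exact composition can be computed.
- If the hidden bus is replaced by private links from the controller to the other two devices, there is an inner fork. An exact composition still exists, but cannot be computed in general.
- If, moreover, only the controller is attached to the visible bus, there is an outer fork. An exact composition may not exist.

## 8 Related Work

We discuss compositional conformance testing, undecidability through projections, and classifications of architectures.

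Concerning *compositional conformance testing*, van der Bijl et al. prove compositionality of **ioco** for input-enabled specifications [4]. Daca et al. adapt composition and hiding to underspecified inputs [5], and Beneš et al. provide complete merge and quotient operators [6]. Van Cuyck et al. give a sufficient condition for compositionality of **uioco** without hiding [7]. These theories cannot demand particular outputs, which is the source of our lower bounds. The modal relation and its operators are due to Luthmann et al. [1, 2], and our theorem numbers refer to their technical report. Lemma 1 is a modal counterpart of Willemse's characterization of valid suspension automata [8].

Concerning *undecidability through projections*, Lemma 4 follows the idea of Griffiths' proof for nondeterministic transducers [9]. Miao et al. recently used rational relations to show that observation consistency in supervisory control is undecidable [10]. They also obtain decidability when the two projections synchronize within bounded time, which parallels the convergent case of Theorem 5. Their problem concerns one plant with given projections. Ours quantifies over conforming components, and our fork-free case allows unbounded hidden activity.

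Concerning *classifications of architectures*, we borrow the term fork from distributed synthesis [12, 13], where it denotes a different pattern. Our fork-free condition coincides with the notion of t-hierarchical query of Berkholz et al. [11], reading components as atoms, channels as variables and visible channels as free variables. There it characterizes efficient query testing under database updates.

## 9 Conclusion

For receptive specifications, two patterns in the architecture determine whether compositional **modal-irioco** testing has a computable exact operator, an uncomputable one, or none. The binary operator with hiding lies in the last class. Any decidable sufficient condition for its compositionality must therefore miss some compositional pairs.

We leave open the complexity of the fork-free case. We also do not know whether the positive results hold when implementations must be convergent and specifications are not decisive.

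## A Overview on Architectures

The table refers to receptive specifications and to implementations as in Definition 4.

| Architecture | Exact composition | Compositionality | Compositionality for convergent $[s]$ |
|---|---|---|---|
| No fork | computable | decidable | decidable |
| Inner forks only | exists, not computable | $\Pi^0_1$-complete | decidable |
| Outer fork | need not exist | $\Pi^0_1$-complete | $\Pi^0_1$-complete |

## B Proofs

### B.1 Proof of Theorem 1

Let $a_1\cdots a_n$ be the missing trace. Give $c$ the inputs $O$, the outputs $I\cup\{\mathit{ok}\}$ with $\mathit{ok}$ fresh, and a mandatory path
$$c_0\xrightarrow{a_1}\cdots\xrightarrow{a_n}c_n\xrightarrow{\mathit{ok}}c_{n+1}.$$
All remaining inputs lead to $c_{n+1}$. Then $s\mid c$ silently reaches a state containing $c_n$, where $\mathit{ok}$ is mandatory. The automaton $i\mid c$ never reaches such a state, so (M2) fails for the empty trace.

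For the last claim, let $s$ consist of one optional output transition and let $i$ have no transitions. Then $i\ \mathbf{mioco}\ s$ and $c\ \mathbf{mioco}\ c$. All three automata are receptive, so the hypotheses of [1, Theorem 6] hold. ∎

### B.2 Proof of Lemma 1

The language $L(P)$ is regular by the subset construction. It is valid because inputs are always enabled, $\delta$-steps are self-loops, must-transitions are may-transitions, and must-quiescent states are may-quiescent.

Conversely, let $L$ be regular and valid, and let $X,Y$ range over the sets $\sigma^{-1}L$ with $\sigma\in L\cap\Sigma^*$. Call $Y$ *stable* if $\delta^{-1}Y=Y$. By (V2), if $\delta\in X$, then $\delta^{-1}X$ is stable and contained in $X$.

Take a state $X_0$ for every $X$, states $Y_1,Y_2$ for every stable $Y$, and a state $Y_3$ for every stable $Y$ with $\delta^\Box\in Y$. The initial state is $L_0$. The transitions are as follows.

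- Every copy of $X$ has, for each input $a$, a mandatory transition to $(a^{-1}X)_0$.
- The copies $X_0$ and $X_2$ have, for each output $o\in X$, a transition to $(o^{-1}X)_0$. It is mandatory iff $o^\Box\in X$.
- If no mark is an element of $X$, then $X_0$ and $X_2$ have a mandatory $\tau$-loop.
- If $\delta\in X$, then $X_0$ has a mandatory $\tau$-transition to $(\delta^{-1}X)_1$.
- The state $Y_1$ has optional $\tau$-transitions to $Y_2$ and, if it exists, to $Y_3$.

By (V3), no $X_0$ is may-quiescent. Hence $\delta$-loops occur only at copies of stable sets. Moreover, a copy of $X$ shows $\omega$ in $\mathit{Out}_\Box$ only if $\omega^\Box\in X$. Silent steps lead to copies of subsets, and $a$-steps lead to a copy of $a^{-1}X$. Induction on runs gives $L(P)\subseteq L$.

For the other inclusion, each $\sigma\in L\cap\Sigma^*$ leads to $X_0$ or $X_2$, where $X=\sigma^{-1}L$. Here each maximal block of $\delta$'s is read at a state $Y_1$ and followed by the step to $Y_2$. This yields all output marks. If $\delta^\Box\in X$, then $(\delta^{-1}X)_3$ exists by (V3), is also reached on $\sigma$, and is must-quiescent.

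The only $\tau$-cycles are the loops of the third item, which proves the last claim. ∎

### B.3 Proof of Lemma 2

Every trace of $s$ extends by every input, and (M1) covers all other letters. Induction on length therefore shows that (M1) implies $\mathit{Straces}(i)\subseteq\mathit{Straces}(s)$. The converse is immediate. In particular, a conforming $i$ never shows $\varphi$, which proves part 1. The remaining condition of part 2 restates (M2).

For part 3, receivers always offer a mandatory input transition. So a product state has a mandatory visible output $o$ iff the sender of $o$ has one. For the same reason, it is may-quiescent (must-quiescent) iff all its components are. Runs of $[i]$ are thus exactly the interleavings of component runs synchronized on shared actions and on $\delta$, with the stated marks. ∎

### B.4 Proofs of Lemma 3 and Corollary 1

The language $M_s(u)$ is regular, since $s$ has finitely many residuals. It is contained in $L(s)$ because $L(s)$ is valid. Properties (V1) and (V3) follow from Definition 7 and from (V3) for $L(s)$.

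For (V2), suppose a symbol is forced after $\rho$. By (V2) for $L(s)$, it is forced after every variant of $\rho$. If $\delta$ is forced after $\rho$, then by (V3) it is also forced after $\rho\delta$. So every variant of a word $vz$ in Definition 7 again has that form.

Lemma 1 now provides $i$, and Lemma 2(2) shows that it conforms. If $s$ is decisive, every unmarked word of $M_s(u)$ extends by a mark, so $i$ can be chosen convergent.

Any conforming $i$ with trace $u$ has all variants of prefixes of $u$, by (V1) and (V2). Its traces extend by every forced symbol, by (V1), Lemma 2(2) and (V3). Hence $M_s(u)\subseteq L(i)$.

For the corollary, suppose $[i]$ violates $t$. For (M1), let $\rho$ be the trace ending in the forbidden observation. For (M2), let $\rho$ be the trace after which an obligation is missed. Choose $w$ for $\rho$ by Lemma 2(3), and take convergent $i'_k$ with $L(i'_k)=M_{s_k}(w|k)$. Then $\rho\in L([i'])\subseteq L([i])$, so $[i']$ commits the same violation. ∎

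### B.5 Proof of Lemma 4

Let $f\in\{g,h\}$. If a listing refutes $f$, then either $|y|\ne|f(x)|$, or all differences vanish and some block differs. In both cases $y\neq f(x)$.

Conversely, let $y\ne f(x)$. If $|y|\ge|f(x)|$, cut $y$ into blocks with $|f(x_j)|\le|y_j|\le\ell$. Otherwise, cut it into blocks with $|y_j|\le|f(x_j)|$. Some block differs from $f(x_j)$, so the listing refutes $f$. ∎

### B.6 Proof of Theorem 3

Write $s=s^{g,h}$. Put $\bar x=x\#$ in the outer case and $\bar x=\epsilon$ in the inner case. In the outer case, at most $\ell$ bits occur in succession, and $\natural$ and $\mathit{go}_p$ occur at most once. So $[s]$ is convergent.

By Lemma 3, a word forced from $L(s_k)$ lies in every conforming $L(i_k)$. For $m$, all words $\lambda\#\natural$ are forced. Since *yes* is must-quiescent, so is $\lambda\#\natural\,\delta^n\mathit{ask}\,\mathit{ok}^\Box$ for good $\lambda$ and $n\geq0$. For passive components, all words are forced.

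**No solution implies compositionality.** Let $i$ be an implementation. Lemma 2 gives $\mathit{Straces}([i])\subseteq\mathit{Straces}([s])$. Let $\sigma\in L([i])$ and $\sigma\omega^\Box\in L([s])$. We show that $\sigma\omega^\Box\in L([i])$.

*Case $\omega=\delta$.* This case does not occur. The automaton $s_m$ is must-quiescent only in *yes* and *no*. At that time $s_p$ is in $p_1$, which is not must-quiescent.

*Case $\omega\in Z\cup\{\#\}$.* This arises only in the outer case. The run of $[s]$ keeps $m$ in $D\setminus\{\textit{yes},\textit{no}\}$. Its word $w$ thus consists of mandatory outputs of $m$, which are inputs for every other component that sees them. All projections of $w\omega^\Box$ are forced, and the claim follows.

*Case $\omega=\mathit{ok}$.* The state *answer* is entered only by $\mathit{ask}$ from *yes* or *wait*. Before that, $\delta$ is possible only in *yes*, *no* and *wait*. Hence $\sigma=\bar x\,\delta^n\mathit{ask}$ for some $x\in Z^+$ and $n\ge0$.

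If $n=0$, let $\lambda$ be the listing of $(x,\epsilon)$. It is good because $g$ is non-erasing. All projections of $\lambda\#\natural\,\mathit{ask}\,\mathit{ok}^\Box$ are forced.

If $n\ge1$, Lemma 2(3) gives a word $w\,\mathit{ask}$ with visible part $\sigma$ whose projections lie in the $L(i_k)$. The word $w$ contains $\delta$ but none of $\mathit{ask},\mathit{ok},\mathit{beep}$. It therefore takes $s_m$ to *yes*, *wait* or *no*. In the first two cases, $\mathit{ask}\,\mathit{ok}^\Box$ is forced for $m$, and we are done.

In the third case no $\mathit{go}$ has occurred, so $w=\lambda\#\natural\,\delta^n$ for a listing $\lambda$ of some pair $(x',y)$. In the outer case, $x'=x$. Since $x'$ is not a solution, Lemma 4 gives a good listing $\lambda'$ of $(x',y)$. Consider
$$w'=\lambda'\#\natural\,\delta^n\mathit{ask}\,\mathit{ok}^\Box .$$
Its projections to $m$ and to the passive components are forced. Its projections to $p$ and $q$ equal those of $w\,\mathit{ask}$, because $p\notin K_d$ and $q\notin K_c$. Hence $\sigma\,\mathit{ok}^\Box\in L([i])$.

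**A solution refutes compositionality.** Let $x$ be a solution and $y=g(x)$. Define an implementation as follows.

- The automaton $i_m$ is $s_m$ with $\mathit{beep}$ made mandatory.
- The automaton $i_p$ checks whether the bits received before the first $\natural$ spell $y$. If so, it enters a sink without outputs. Otherwise, it enters a copy of $p_1$ in which $\mathit{go}_p$ is mandatory.
- In the inner case, $i_q$ does the same for $x$, $\#$ and $\mathit{go}_q$.
- Passive components equal their specifications.

These automata are finite, deterministic and $\tau$-free, and they conform by Lemma 2(2).

Let $\sigma=\bar x\,\delta\,\mathit{ask}$. Any listing of $(x,y)$ shows $\sigma\in L([i])$. The listing of $(x,\epsilon)$ shows $\sigma\,\mathit{ok}^\Box\in L([s])$.

In any run of $[i]$ on $\sigma$, the letter $\delta$ occurs while $m$ is in *yes* or *no* and no mandatory $\mathit{go}$ is pending. So $m$ has produced a listing of $(x,y)$, and by Lemma 4 it is in *no*. No $\mathit{go}$ can follow, and $\mathit{ask}$ leads to *end*. Thus $\sigma\,\mathit{ok}^\Box\notin L([i])$. ∎

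### B.7 Proof of Theorem 4

The solutions are the nonempty words with equally many $\alpha$'s and $\beta$'s. Suppose $s^*$ is exact, and let
$$R=\{x\in Z^+\mid x\#\,\delta\,\mathit{ask}\,\mathit{ok}^\Box\in L(s^*)\}.$$
This set is regular. Since $s^*$ is sound, the second half of B.6 shows that $R$ contains no solution.

Let $x\in Z^+$ not be a solution. By Lemma 1, some receptive $t_x$ has the language $\Sigma^*\cup x\#\,\delta^*\mathit{ask}\,\mathit{ok}^\Box$. It is sound by the case $\omega=\mathit{ok}$ of B.6, which in the outer case uses only that this particular $x$ is not a solution. Hence $s^*\ \mathbf{mioco}\ t_x$.

The system $s$ implements itself, so $x\#\,\delta\,\mathit{ask}\in\mathit{Straces}([s])\subseteq\mathit{Straces}(s^*)$. Now (M2) gives $x\in R$. So $R$ is the set of non-solutions, which is not regular. ∎

### B.8 Proof of Lemma 5

Write $G=G(s)$ and $T=\mathit{Straces}([s])$. Since $s$ implements itself, $G\subseteq L([s])$. Let $E$ consist of

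- the words of $T$,
- each $\sigma o^\Box$ with $o\in O$ all of whose variants lie in $G$, and
- each $\sigma\delta^\Box$ such that all variants of $\sigma\delta\delta^\Box$ lie in $G$.

A finite automaton can guess a variant outside $G$, so $E$ is effectively regular. It is valid because $L([s])$ is valid and variants of variants are variants. Take $s^*$ with $L(s^*)=E$ by Lemma 1.

Since $T\subseteq E\subseteq G$, every $[i]$ conforms to $s^*$. If $s^*\ \mathbf{mioco}\ t$, then (M1) and (M2) pass from $s^*$ to $[i]$, because $\mathit{Straces}([i])\subseteq T=\mathit{Straces}(s^*)$. So $t$ is sound.

Conversely, let $t$ be sound. Then $[s]\ \mathbf{mioco}\ t$. This gives (M1) for $s^*$, which has the same traces as $[s]$.

For (M2), let $\sigma\in T$ and $\omega\in\mathit{Out}_\Box(t\ \mathbf{after}\ \sigma)$. We have $\omega\neq\varphi$, since $[s]$ conforms to $t$. Every variant $\sigma'$ of $\sigma$ lies in $T$ and satisfies $t\ \mathbf{after}\ \sigma\subseteq t\ \mathbf{after}\ \sigma'$. Soundness therefore gives $\sigma'\omega^\Box\in G$.

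If $\omega=\delta$, then also $\sigma\delta\in T$ and $\delta\in\mathit{Out}_\Box(t\ \mathbf{after}\ \sigma\delta)$, so the same argument applies to $\sigma\delta$. In both cases $\sigma\omega^\Box\in E$. ∎

### B.9 Proof of Theorem 5

**Step 1: Reduction to one cluster.** For a cluster $B$, let $s_B$ be the system formed by its components. Let $\rho|B$ keep the symbols kept by some $k\in B$. Different clusters have disjoint hidden actions, so their runs can be interleaved along a common visible word. By Lemma 2(3),
$$\rho\in L([i])\iff \rho|B\in L([i_B])\text{ for all clusters }B.$$
An implementation of $s_B$ extends to one of $s$ by taking $s_k$ outside $B$. Hence $\rho\in G(s)$ iff $\rho|B\in G(s_B)$ for all $B$, and we may assume a single cluster. As there is no outer fork, every component then sees every visible action.

Exchanging $\delta\delta$ and $\delta$ preserves membership in valid languages, and hence in $G(s)$. It thus suffices to treat words $\sigma$ without the factor $\delta\delta$.

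Call $w$ a *witness* for $\sigma$ if $\pi(w)=\sigma$ and $w|k\in\mathit{Straces}(s_k)$ for all $k$. For $\sigma\in\mathit{Straces}([s])$, Lemmas 2 and 3 give:

$(*)$ $\ \sigma\omega^\Box\notin G(s)$ iff $\sigma$ has a witness $w$ for which no $w'$ satisfies both $\pi(w')=\sigma\omega^\Box$ and $w'|k\in M_{s_k}(w|k)$ for all $k$.

Indeed, an implementation that has $\sigma$ contains the least implementations along some witness, and these themselves form an implementation that has $\sigma$.

**Step 2: Configurations.** A *configuration* of $k$ is a pair $(X,\mu)$, where $X$ is a residual of $s_k$ and $\mu\in\{\mathrm{on},\mathrm{off}\}$. The mode records whether $k$ still follows the witness. For unmarked words $u,u'$, write $(X,\mu)\xrightarrow{u:u'}(X',\mu')$ if $X'=u'^{-1}X$ and one of the following holds:

- $\mu=\mu'=\mathrm{on}$, and $u'$ is a variant of $u$;
- $\mu=\mathrm{on}$, $\mu'=\mathrm{off}$, and $u'=vz$, where $v$ is a variant of a prefix of $u$ and $z$ is forced from $v^{-1}X$;
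- $\mu=\mu'=\mathrm{off}$, and $u'$ is forced from $X$.

The *followed part* of the step is $u'$, $v$ or $\epsilon$, respectively. Steps compose under concatenation of both words.

Steps can also be split. Let $R$ be a set of actions of $k$. Write $u=v\bar u$ and $u'=v'\bar u'$, where $v,v'$ are the longest prefixes without actions from $R$.

(S) Every step $\kappa\xrightarrow{u:u'}\kappa'$ factors as $\kappa\xrightarrow{v:v'}\kappa''\xrightarrow{\bar u:\bar u'}\kappa'$ so that, if $\kappa''$ is on, then $\bar u,\bar u'$ are both empty or begin with the same action. Whenever both begin with $a$, the second step factors through $a:a$.

To see this, suppose that the followed part extends beyond $v'$, or that $\kappa'$ is on. Variants preserve all actions, so $v'$ is a variant of $v$ and the next actions, if any, agree. Choose $\kappa''$ on. In all other cases, the followed part is a variant of a prefix of $v$, and we choose $\kappa''$ off.

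**Step 3: Profiles.** Let $B\subseteq K$, and let $\Gamma$ be a set of hidden channels whose members lie in $B$. A *$\Gamma$-word* consists of actions of these channels and at most one $\delta$. The *$(B,\Gamma)$-profile* of a $\Gamma$-word $u$ comprises

- its number of $\delta$'s,
- the maps $X\mapsto(u|k)^{-1}X$ on the residuals of $s_k$, for $k\in B$, and
- two relations $T^\Gamma_0(u),T^\Gamma_1(u)$ on $B$-tuples of configurations.

Here $(\kappa,\kappa')\in T^\Gamma_n(u)$ iff some $\Gamma$-word $u'$ with exactly $n$ letters $\delta$ satisfies $\kappa_k\xrightarrow{u|k\,:\,u'|k}\kappa'_k$ for all $k\in B$.

There are finitely many possible profiles. The profile of a given $u$ is computable, since the conditions on $u'$ are effectively regular. For an action $a$ seen by all of $B$, let $S_a$ be the relation in which every component performs a step $a:a$.

**Step 4: Regularity.** Take $B=K$, and let $\Gamma$ contain all hidden channels. A witness for $\sigma=\delta^{n_0}a_1\delta^{n_1}\cdots a_r\delta^{n_r}$ has the form $w=u_0a_1u_1\cdots a_ru_r$, where $u_j$ is a $\Gamma$-word with $n_j$ letters $\delta$. Apart from its final mark, any $w'$ in $(*)$ has the same form.

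Apply (S) repeatedly, with $R$ the set of visible actions. It shows that $w'$ exists iff
$$T^\Gamma_{n_0}(u_0)\,S_{a_1}\,T^\Gamma_{n_1}(u_1)\cdots S_{a_r}\,T^\Gamma_{n_r}(u_r)$$
relates the tuple $(L(s_k),\mathrm{on})_k$ to a tuple $(X_k,\mu_k)_k$ with $\omega^\Box|k\in X_k$ for all $k$.

A finite automaton reading $\sigma$ can therefore check $(*)$. For each $j$, it guesses the profile of some $\Gamma$-word with $n_j$ letters $\delta$. It stores the residuals reached by the $w|k$, which must remain nonempty, and the set of configuration tuples reached by the product above. It accepts if no tuple in the final set admits the mark. Hence $G(s)$ is regular.

The construction is effective once we know the profiles of the words $u_j$ that can occur. If $[s]$ is convergent and has $N$ states, each $u_j$ in a witness has length less than $2N$, so these words can be enumerated.

**Step 5: Computing profiles without inner forks.** We compute the set of all $(B,\Gamma)$-profiles of $\Gamma$-words by induction on $|B|+|\Gamma|$. If $\Gamma=\emptyset$, the only $\Gamma$-words are $\epsilon$ and $\delta$. Otherwise, choose $c\in\Gamma$ with $K_c$ maximal.

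*Case $K_c\ne B$.* Since there is no inner fork, every channel of $\Gamma$ lies within $K_c$ or within $B\setminus K_c$. Two words for these two parts are the projections of a single $\Gamma$-word iff they have equally many $\delta$'s. This applies both to $u$ and to $u'$. The profiles for $B$ are therefore exactly the componentwise products of profiles for the two parts with equal $\delta$-count.

*Case $K_c=B$.* Put $\Gamma'=\Gamma\setminus\{c\}$. Write $T=(T_0,T_1)$, take unions componentwise, and multiply pairs of relations by
$$(U_0,U_1)(V_0,V_1)=(U_0V_0,\ U_0V_1\cup U_1V_0).$$
Read $S_a$ as $(S_a,\emptyset)$. Let $F$ be the computable restriction of $T^\Gamma(\epsilon)$ to tuples in which every component is off. For a $\Gamma'$-word $v$, an action $a$ of $c$, and a $\Gamma$-word $vau$, we claim that
$$T^\Gamma(v)=T^{\Gamma'}(v)\ \cup\ T^{\Gamma'}(v)\,F,$$
$$T^\Gamma(vau)=T^{\Gamma'}(v)\,F\ \cup\ T^{\Gamma'}(v)\,S_a\,T^\Gamma(u).$$

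The inclusions from right to left follow by composing steps, because a step between off-configurations does not depend on its left word.

For the converse, take a word $u'$ realizing a pair on the left. Split it before its first action of $c$. Every component of $B$ sees $c$, so (S) applies to all of them at this same position.

- If all intermediate configurations are off, the remainder is a step of $F$.
- If one is on, then in the first equation $u'$ contains no action of $c$. In the second, the remainder begins with $a$ and factors through $S_a\,T^\Gamma(u)$.

This proves the claim. The $\delta$-counts and residual maps of concatenations are also computable from those of the factors.

Every $\Gamma$-word is a $\Gamma'$-word or has the form $vau$. So we start with the $(B,\Gamma)$-profiles of $\Gamma'$-words and close under the second equation, keeping the $\delta$-count at most one. This finite iteration yields exactly the required set. ∎

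### B.10 Proof of Theorem 2

Theorem 5 and Lemma 5 give the existence and computability claims of parts 1 and 2. Given $s^*$, soundness of $t$ is decided by checking $s^*\ \mathbf{mioco}\ t$, and compositionality is the case $t=[s]$.

Non-compositionality is semi-decidable by enumerating finite implementations. With Theorem 3, compositionality is therefore $\Pi^0_1$-complete for every architecture with a fork, and in the outer case already for convergent $[s]$.

An algorithm for exact compositions in part 2 would decide this problem, so none exists. Theorem 4 supplies the system required in part 3. ∎
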